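\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\title[Growth of coderivatives at infinity]{Growth of coderivatives at infinity of polynomial constraint mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study set-valued mappings given by polynomial equations and inequalities of degree at most $d\ge2$ in $n\ge3$ variables. If such a mapping violates Mordukhovich's criterion at infinity, then its coderivative norms grow at least like a fixed power of $\|x\|$ along some sequence. We show that the best exponent is $1/\big((n-1)(d-n+2)\big)$ when $d\ge2n^2$. In general we determine it up to a factor that tends to $1$ as $d\to\infty$, uniformly in $n$. In particular, the best exponent valid in all dimensions is $(4+o(1))/d^2$.
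\end{abstract}

\maketitle

\section{Introduction}

By Mordukhovich's criterion, a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$ is Lipschitz-like around a point $(x,y)$ of its graph exactly when $D^*F(x,y)(0)=\{0\}$; see \cite{Mor,RW}. Kim, Ph\d{a}m, Tung and Tuyen \cite[Theorem~4.5]{KPTT} obtained a counterpart at infinity. For a Jelonek value $\overline y$ of $F$, they proved that the condition
\begin{equation}\label{M}
D^*F(\infty,\overline y)(0)=\{0\} \tag{M}
\end{equation}
characterizes the Lipschitz-like property of $F$ around $(\infty,\overline y)$, combined with an openness property of $F^{-1}$. Related parts of variational analysis at infinity are developed in \cite{KNP,NP1,NP2}.

Condition \eqref{M} amounts to the boundedness of $\|D^*F(x,y)\|$ near $(\infty,\overline y)$. We ask how far boundedness can be relaxed. Say that $F$ has {\em growth at most $\theta$} at $(\infty,\overline y)$ if there are constants $c,R>0$ and a neighborhood $V$ of $\overline y$ such that
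\[
\|D^*F(x,y)\|\le c\|x\|^\theta\quad\text{whenever}\quad \|x\|\ge R\ \text{ and }\ y\in F(x)\cap V.
\]
In general no positive $\theta$ suffices for \eqref{M}. For rational $\theta>0$, the smooth semi-algebraic function $x_2(1+x_1^2)^{\theta/2}$ has growth at most $\theta$ at $(\infty,0)$ and violates \eqref{M}.

The situation is different for {\em polynomial constraint mappings}
\begin{equation}\label{F}
F(x):=f(x)+\big(\R^p_+\times\{0\}^{m-p}\big),
\end{equation}
where $0\le p\le m$ and $f\colon\R^n\to\R^m$ is polynomial of degree at most $d$. Here $F^{-1}(y)$ is the solution set of $p$ inequalities and $m-p$ equations with right-hand side $y$. Let $\theta(n,d)$ be the supremum of the numbers $\theta\ge0$ such that growth at most $\theta$ implies \eqref{M}, for all mappings \eqref{F} with arbitrary $m,p$ and all their Jelonek values.

\subsection*{Contributions.}
Assume throughout that $n\ge3$ and $d\ge2$. For $t>0$ put
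\[
Q_n(t):=\max_{0\le\tau\le n-1}\tau(t-\tau)=
\begin{cases}(n-1)(t-n+1)&\text{if } t\ge2(n-1),\\ t^2/4&\text{otherwise,}\end{cases}
\]
and let
\[
E(n,d):=\begin{cases}Q_n(d+1)=(n-1)(d-n+2)&\text{if } d\ge2n^2,\\
Q_n\big(d+4+2\sqrt{d\lceil\log_2d\rceil}\,\big)&\text{otherwise.}\end{cases}
\]
We prove the following.
\begin{itemize}
\item If a mapping \eqref{F} violates \eqref{M} at a Jelonek value $\overline y$, then for every neighborhood $V$ of $\overline y$,
\[
\limsup_{x\to\infty,\ y\in F(x)\cap V}\frac{\|D^*F(x,y)\|}{\|x\|^{1/E(n,d)}}>0
\]
(Theorem~\ref{main}). For these mappings, growth at most $\theta$ with $0\le\theta<1/E(n,d)$ can therefore be added to the equivalent conditions of \cite[Theorem~4.5]{KPTT}.

\item Explicit single-valued mappings show that this exponent is optimal for large degree (Theorem~\ref{sharp}):
\[
\theta(n,d)=\frac1{(n-1)(d-n+2)}\quad\text{for}\quad d\ge2n^2.
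\]

\item The same mappings show that it is asymptotically optimal in every range of $n$:
\[
\theta(n,d)=\frac{1+O\big(\sqrt{(\log d)/d}\,\big)}{Q_n(d+1)},
\]
with an absolute implied constant. Hence $\inf_{n\ge3}\theta(n,d)=(4+o(1))/d^2$ as $d\to\infty$.
\end{itemize}
We do not obtain an exact formula for $d<2n^2$. Example~\ref{cubic} shows that $1/\lfloor Q_n(d+1)\rfloor$ is not always the answer.

The closest earlier results known to us are qualitative. Costa, Grandjean and Michalska \cite{CGM} proved that a polynomial mapping attaining a Lipschitz trivial value is a linear projection followed by a mapping that is proper at that value. H\"ormander \cite[Section~10.2]{Hor} proved that the vector of all derivatives of a polynomial tends to infinity with the distance to its lineality space. The cylinder structure in Corollary~\ref{cyl} is, for $\theta=0$, essentially contained in these works. Our contribution is the exponent. It stays bounded away from zero as $n$ grows, whereas general effective \L ojasiewicz inequalities involve exponents that are exponential in $n$ (see \cite{Kol,KSS}).

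Section~\ref{S2} fixes notation and lists the facts that we quote. Section~\ref{S3} contains the algebraic core of the paper, a bound on the speed of curves along which the derivatives of a polynomial grow slowly. Section~\ref{S4} turns it into the lower bound for coderivatives, and Section~\ref{S5} gives the matching examples.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
Norms are Euclidean, $\B_r(x)$ is the closed ball with center $x$ and radius $r$, and $x\to\infty$ means $\|x\|\to\infty$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The Jacobian matrix of $f$ is $\nabla f$. The {\em lineality space} of a polynomial mapping $f$ is
\[
L(f):=\{\xi\mid\partial_\xi f\equiv0\}.
\]
Both $f$ and its derivatives are invariant under translation by $L(f)$.

A {\em finite sum} is an expression $P(s)=\sum_w s^w[P]_w$ in a variable $s>0$, with finitely many real exponents $w$ and with coefficients $[P]_w$ in a vector space. Its {\em order} $\ord P$ is the largest $w$ with $[P]_w\neq0$, and $\ord0:=-\infty$. We put $\dot P:=s\,dP/ds$.

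\subsection{Coderivatives}
Let $F\colon\R^n\rightrightarrows\R^m$ have closed graph. We denote by $\widehat N$ and $N$ the regular and limiting normal cones \cite{Mor,RW}. For $(x,y)\in\gph F$,
\begin{eqnarray*}
D^*F(x,y)(y^*)&:=&\{x^*\mid(x^*,-y^*)\in N_{\gph F}(x,y)\},\\
\|D^*F(x,y)\|&:=&\sup\{\|x^*\|\mid x^*\in D^*F(x,y)(y^*),\ \|y^*\|\le1\}.
\end{eqnarray*}

\begin{definition}[see \cite{KPTT}]
The {\em Jelonek set} $J(F)$ consists of the points $\overline y$ for which there are $(x_k,y_k)\in\gph F$ with $x_k\to\infty$ and $y_k\to\overline y$. We write $x^*\in D^*F(\infty,\overline y)(y^*)$ if, along some such sequence, $(x^*,-y^*)$ is a limit of vectors in $\widehat N_{\gph F}(x_k,y_k)$.
\end{definition}

\begin{lemma}\label{cod}
Let $F$ be given by \eqref{F} and let $\overline y\in J(F)$.
\begin{enumerate}[{\rm (i)}]
\item For $(x,y)\in\gph F$, let $\Lambda(x,y)$ be the largest of the numbers $\|\nabla f_i(x)\|$ with $f_i(x)=y_i$, or $0$ if there are none. Then
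\[
\Lambda(x,y)\le\|D^*F(x,y)\|\le\sqrt m\,\Lambda(x,y).
\]
\item Condition \eqref{M} holds if and only if $F$ has growth at most $0$ at $(\infty,\overline y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The diffeomorphism $(x,y)\mapsto(x,y-f(x))$ maps $\gph F$ onto a convex set. So both normal cones at $(x,y)$ consist of the vectors $\big(\sum_iy_i^*\nabla f_i(x),-y^*\big)$, where $y_i^*\ge0$ for $i\le p$, and $y^*_i=0$ if $f_i(x)<y_i$. This gives (i).

An inequality $\|x^*\|\le c\|y^*\|$ for all normals near $(\infty,\overline y)$ passes to the limit and gives \eqref{M}. If no such inequality holds, there are normals $(x_k^*,-y_k^*)$ at points tending to $(\infty,\overline y)$ with $\|x_k^*\|=1$ and $y_k^*\to0$. A cluster point then violates \eqref{M}.
\end{proof}

\subsection{Known facts}

\begin{lemma}[see \cite{BCR,vdD}]\label{sa}
A semi-algebraic set-valued mapping with nonempty values has a semi-algebraic selection. A semi-algebraic curve $x\colon[s_0,\infty)\to\R^n$ is given, for large $s$, by a convergent Puiseux series $\sum_{j\le j_0}s^{j/k}c_j$, where $j$ runs over integers and $k$ is a positive integer.
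\end{lemma}

\begin{lemma}[generalized Wronskians; see \cite{Roth,BD}]\label{wr}
If $g_1,\dots,g_n$ are linearly independent real polynomials in several variables, then there are multi-indices $\alpha_1,\dots,\alpha_n$ with $|\alpha_i|\le i-1$ such that $\det(\partial^{\alpha_i}g_j)\not\equiv0$.
\end{lemma}

\section{Polynomials along curves tending to infinity}\label{S3}

This section is devoted to the following statement.

\begin{proposition}\label{curve}
Let $f\colon\R^\nu\to\R$ be a polynomial of degree at most $d$, where $1\le\nu\le n$ and $L(f)=\{0\}$. Let $\gamma(s)=\sum_ws^wc_w$ be a finite sum with coefficients in $\R^\nu$ and $W:=\ord\gamma>0$. Assume that
\begin{equation}\label{hyp}
\partial^\alpha f(\gamma(s))=O(s^{|\alpha|})\quad\text{as } s\to\infty,\ \text{ for every multi-index }\alpha.
\end{equation}
Then $W\le E(n,d)$.
\end{proposition}

We fix such $f$ and $\gamma$ until the end of the section.

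\subsection{The algebra of translations}
Let $A$ be the classical apolar algebra of $f$. It is the quotient of $\R[\partial_1,\dots,\partial_\nu]$ by the ideal of operators that annihilate $f$. Thus $\psi\in A$ is zero exactly when $\psi f=0$. Let $\mathfrak m$ be the ideal generated by $\partial_1,\dots,\partial_\nu$. If $\psi\in\mathfrak m^j$, then $\deg(\psi f)\le d-j$, and so $\mathfrak m^{d+1}=0$.

Since $L(f)=\{0\}$, we may regard $\R^\nu$ as a subspace of $\mathfrak m$ by identifying $\xi$ with $\partial_\xi$. The series of $\exp\psi$ and $\log(1+\psi)$ terminate for $\psi\in\mathfrak m$. By Taylor's formula, $\exp\xi$ acts on $f$ and its derivatives as translation by $\xi$. Put
\[
u:=\exp\gamma,\qquad v:=u-1.
\]
These are finite sums with coefficients in $A$, and
\[
\gamma=\log(1+v),\qquad \dot v=\dot\gamma\,u.
\]

For $a>0$, the polynomial $[v]_af$ is the coefficient of $s^a$ in
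\[
f(\gamma(s)+z)=\sum_\alpha\partial^\alpha f(\gamma(s))\,z^\alpha/\alpha!.
\]
From \eqref{hyp} and $[v]_a\in\mathfrak m$ we obtain:
\begin{equation}\label{mon}
\text{for $a>0$, every monomial of $[v]_af$ has degree in $[a,d-1]$.}
\end{equation}
It follows that
\begin{equation}\label{ordv}
\ord v\le d-1\qquad\text{and}\qquad\ord\big((\dot vf)(z/s)\big)\le0.
\end{equation}

For a polynomial $g$ on $\R^\nu$ define
\[
\delta(g):=\ord g(\gamma(s)+z/s)=\max_\alpha\big(\ord\partial^\alpha g(\gamma(s))-|\alpha|\big).
\]
This number does not depend on the choice of linear coordinates. We have $\delta(f)\le0$ and $\delta(\partial^\alpha g)\le\delta(g)+|\alpha|$. Also $\delta(g)\ge-\deg g$ if $g\ne0$.

\begin{remark}
The identity $\gamma=\log(1+v)$ and \eqref{ordv} already give $W\le d(d-1)$. This is better than $E(n,d)$ for small $d$, and it may replace $E(n,d)$ throughout Section~\ref{S4}. The work below is needed for the sharp constant and for the dependence on $n$.
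\end{remark}

\subsection{Words}
A {\em word} of {\em length} $k$ and {\em weight} $w_1+\dots+w_k$ is an expression
\[
[v^{r_1}]_{w_1}\cdots[v^{r_k}]_{w_k}
\]
with integers $r_i\ge1$. It is {\em nonzero} if its value in $A$ is nonzero. A factor $[v]_a$ is called {\em simple}. The next lemma says that a simple factor with a large exponent leaves little room for the other factors.

\begin{lemma}\label{key}
Let $k\ge0$ and $a,w_1,\dots,w_k>0$. Suppose that $[v]_a\prod_{i=1}^k[v^{r_i}]_{w_i}\ne0$ for some tuple $(r_1,\dots,r_k)$. For each $i$, let $r_i^*$ be the least value of $r_i$ among all such tuples. Then
\[
a+\sum_{i=1}^k(r_i^*-1)\le d-1.
\]
\end{lemma}

\begin{proof}
Put $g:=[v]_af$. Let $\Phi(\tau,z)$ be the coefficient of $s_1^{w_1}\cdots s_k^{w_k}$ in
\[
g\big(z+\tau_1\gamma(s_1)+\dots+\tau_k\gamma(s_k)\big).
\]
By \eqref{mon}, every monomial of $\Phi$ has total degree in $[a,d-1]$ in the variables $(\tau,z)$. Since $\exp(\tau_i\gamma)=\sum_r\binom{\tau_i}{r}v^r$, we also have
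\[
\Phi=\sum_{r_1,\dots,r_k}\binom{\tau_1}{r_1}\cdots\binom{\tau_k}{r_k}\ \Big([v]_a\prod_i[v^{r_i}]_{w_i}\Big)f.
\]
Terms with some $r_i=0$ vanish, because $w_i>0$. The products of binomials are linearly independent, so $\Phi\ne0$. Every nonzero term is divisible by
\[
\Pi(\tau):=\prod_{i=1}^k\ \prod_{j=1}^{r_i^*-1}(\tau_i-j).
\]
As $\Pi(0)\neq0$, the nonzero polynomial $\Phi/\Pi$ vanishes to order at least $a$ at the origin. Hence $a+\deg\Pi\le\deg\Phi\le d-1$.
\end{proof}

Set $\ell:=\lceil\log_2d\rceil$ and $\Delta:=d+2+2\sqrt{d\ell}$.

\begin{lemma}\label{pig}
Let $T\in\R$ and $G>0$. Suppose that some nonzero word of length at most $3$ and weight at least $T$ has a simple factor $[v]_a$ with $a\ge G$. Then $T\le b(\Delta-b)$ for some $b\ge G$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $\mathcal W_j$ be the finite set of nonzero words of weight at least $T$ and length at most $3+j\ell$. Let $a_j$ be the largest $a$ such that $[v]_a$ is a factor of a word in $\mathcal W_j$. Then
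\[
G\le a_0\le a_1\le\dots\le d-1.
\]

We claim that
\begin{equation}\label{ratio}
w\le r\,a_{j+1}\quad\text{for every factor $[v^r]_w$ of a word in $\mathcal W_j$.}
\end{equation}
If $r>1$, put $r':=\lceil r/2\rceil$ and $r'':=\lfloor r/2\rfloor$. Then
\[
[v^r]_w=\sum_{w'+w''=w}[v^{r'}]_{w'}[v^{r''}]_{w''}.
\]
Replacing the factor by a suitable term of this sum gives a nonzero word of the same weight with one more factor. One of the ratios $w'/r'$ and $w''/r''$ is at least $w/r$, and we repeat the operation on the corresponding factor. Since $r\le d\le2^\ell$, after at most $\ell$ steps we reach a simple factor with exponent at least $w/r$. This proves \eqref{ratio}.

Now take a word $[v]_{a_j}\prod_{i=1}^k[v^{r_i}]_{w_i}$ in $\mathcal W_j$, so that $k\le2+j\ell$. Deleting the factors with $w_i\le0$ leaves a word in $\mathcal W_j$, so we may assume that all $w_i>0$. Let $r_i^*$ be as in Lemma~\ref{key}. Each $[v^{r_i^*}]_{w_i}$ is a factor of some word in $\mathcal W_j$. By \eqref{ratio} and Lemma~\ref{key},
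\[
T\le a_j+\sum_iw_i\le a_{j+1}\Big(1+\sum_ir_i^*\Big)\le a_{j+1}(d+2+j\ell-a_j).
\]
By the pigeonhole principle, some $j<\lceil\sqrt{d/\ell}\,\rceil$ satisfies $a_{j+1}-a_j\le\sqrt{d\ell}$. For this $j$ we also have $j\ell\le\sqrt{d\ell}$, and $b:=a_{j+1}$ has the required property.
\end{proof}

\subsection{Gaps}
Call $w>0$ a {\em pivot} if $c_w\notin\operatorname{span}\{c_{w'}\mid w'>w\}$. Let $\omega_1<\dots<\omega_q=W$ be the pivots, and put $\omega_0:=0$. For $0\le i<q$, the space
\[
U_i:=\operatorname{span}\{c_w\mid w>\omega_i\}
\]
has basis $c_{\omega_{i+1}},\dots,c_{\omega_q}$. In particular $q\le\nu$. The numbers $\omega_{i+1}-\omega_i$ are the {\em gaps}, and their sum is $W$.

Write $\dot\gamma=\beta_i+\lambda_i$, where $\beta_i$ collects the terms with exponents greater than $\omega_i$. Then $\beta_i$ has coefficients in $U_i$, we have $\ord\lambda_i\le\omega_i$, and
\begin{equation}\label{newton}
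\beta_iu=\dot v-\lambda_iu=\dot v-\lambda_i-\lambda_iv.
\end{equation}

\begin{lemma}\label{gap}
Let $G=\omega_{i+1}-\omega_i$ be a gap. There is a nonzero word of length at most $3$ and weight at least $W-d+1+G$ that has a simple factor $[v]_a$ with $a\ge G$. In particular $G\le d-1$.
\end{lemma}

\begin{proof}
By \eqref{ordv} and \eqref{newton}, $\ord(\beta_iu)\le\omega_i+d-1$. We have $[\beta_i]_W=Wc_W\ne0$ and $\beta_i=\sum_{r\ge0}(-v)^r\beta_iu$. So there are $r\ge0$ and
\[
w'\ge W-\omega_i-d+1
\]
such that $\psi:=[v^r]_{w'}$ satisfies $\psi\,[\beta_iu]_{W-w'}\ne0$. If $r=0$, then $\psi=1$ and $w'=0$, and we omit $\psi$ from the words below. The coefficients of $\beta_iu$ lie in the ideal generated by $U_i$, so $\psi U_i\neq\{0\}$.

Let $\mu$ be the largest degree of the polynomials $\xi\psi f$ with $\xi\in U_i$. Let $\Theta(\xi)$ be the homogeneous part of degree $\mu$ of $\xi\psi f$. The linear map $\Theta$ is nonzero on $U_i$, so $\Theta(c_{\omega_j})\ne0$ for some $j>i$. A translation does not change the part of degree $\mu$ of a polynomial of degree at most $\mu$. Hence the part of degree $\mu$ of $\psi\beta_iuf$ is $\Theta(\beta_i(s))$, whose order is at least $\omega_{i+1}$.

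By \eqref{newton}, there is therefore $b\ge\omega_{i+1}$ with $\psi\,[\dot v-\lambda_iv]_b\ne0$. Either $\psi[v]_b\ne0$, or $\psi c_w[v]_{b-w}\ne0$ for some $w\le\omega_i$. In the second case, $c_w=[\log(1+v)]_w$ shows that $\psi[v^{r'}]_w[v]_{b-w}\ne0$ for some $r'\ge1$. In both cases we have a nonzero word of weight $w'+b\ge W-d+1+G$, and its last factor is simple with exponent at least $G$.
\end{proof}

\begin{lemma}\label{ends}
The following hold.
\begin{enumerate}[{\rm (i)}]
\item $\omega_q-\omega_{q-1}\le1+\deg(c_Wf)$.
\item If $q=\nu$, then $\omega_1+(\omega_q-\omega_{q-1})\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g:=c_Wf\ne0$. We have $\beta_{q-1}=\chi(s)c_W$, where $\chi$ is a scalar finite sum of order $W$. Apply \eqref{newton} to $f$ and evaluate at $z/s$:
\[
\chi(s)\,g(\gamma(s)+z/s)=(\dot vf)(z/s)-\sum_{w\le\omega_{q-1}}ws^w(c_wf)(\gamma(s)+z/s).
\]
By \eqref{ordv} and $\delta(c_wf)\le1$, the right side has order at most $\omega_{q-1}+1$. Thus
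\begin{equation}\label{top}
\omega_q-\omega_{q-1}\le1-\delta(g).
\end{equation}
Since $\delta(g)\ge-\deg g$, this proves (i).

Let $q=\nu$. If $g$ is constant, (ii) follows from (i) and $\omega_1\le d-1$. Otherwise some derivative of $g$ of order $\deg g-1$ is a nonconstant affine function. Its linear part is nonzero on one of the basis vectors $c_{\omega_j}$, so its order along $\gamma$ is at least $\omega_1$. Hence $\delta(g)\ge\omega_1-\deg g+1$, and \eqref{top} gives (ii).
\end{proof}

The last lemma rests on the classical fact that secant varieties of curves have the expected dimension. We verify the case that we need.

\begin{lemma}\label{mult}
If $q=n$, then $-\delta(H)\le\frac n{n+2}\deg H$ for every nonzero polynomial $H$ on $\R^n$.
\end{lemma}

\begin{proof}
In the basis $c_{\omega_1},\dots,c_{\omega_n}$, the coordinates of $\gamma$ are $\gamma_j(s)=s^{\omega_j}(1+o(1))$. Give the $j$-th variable the weight $\omega_j>0$, and let $H_0$ be the part of $H$ of largest weighted degree $\Omega$. Put $\mu:=-\delta(H)$ and $\mathbf1:=(1,\dots,1)$. We may assume $\mu>0$.

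If $\partial^\alpha H_0(\mathbf1)\ne0$, then
\[
\ord\partial^\alpha H(\gamma(s))=\Omega-\sum_j\alpha_j\omega_j\ge0,
\]
and so $|\alpha|\ge\mu$. Thus $H_0$ vanishes to order at least $\mu$ at $\mathbf1$. By weighted homogeneity it does so at every point $(s^{\omega_1},\dots,s^{\omega_n})$ with $s>0$. Homogenize $H_0$ to a form $\widetilde H$ of degree $h:=\deg H$ on $\R^{n+1}$. This form vanishes to order at least $\mu$ at every point
\[
\Gamma(s):=(1,s^{\omega_1},\dots,s^{\omega_n}).
\]

Let $k:=\lfloor n/2\rfloor+1$. By Rolle's theorem and induction, a nontrivial linear combination of $1,s^{\omega_1},\dots,s^{\omega_n}$ has at most $n<2k$ positive zeros, counted with multiplicity. So for distinct $s_1,\dots,s_k>0$ the vectors $\Gamma(s_i)$ and $\Gamma'(s_i)$ span $\R^{n+1}$. Hence the set of all sums $\sum_{i=1}^k\tau_i\Gamma(s_i)$ has interior points, and we can fix $s_1,\dots,s_k$ such that the form
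\[
\tau\mapsto\widetilde H\Big(\sum_i\tau_i\Gamma(s_i)\Big)
\]
is nonzero. It has degree $h$ and vanishes to order at least $\mu$ at each coordinate vector. Its degree in each $\tau_i$ is therefore at most $h-\mu$. It follows that $h\le k(h-\mu)$, and so $\mu\le(1-1/k)h\le nh/(n+2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{curve}}
Put $e:=n-1$.

\subsubsection*{Step 1: the bound $W\le Q_n(\Delta+2)$}
Let $G$ be the largest gap. Then
\begin{equation}\label{first}
W\le(e-1)G+d.
\end{equation}
For $q\le e$ this follows from $G\le d-1$. For $q=n$ it follows from Lemma~\ref{ends}(ii). By Lemmas~\ref{gap} and~\ref{pig}, there is $b\ge G$ with
\begin{equation}\label{second}
W\le d-1-G+b(\Delta-b).
\end{equation}

If $e\ge\Delta/2$, then \eqref{second} gives
\[
W\le\Delta+\frac{\Delta^2}4=\frac\Delta2\Big(\Delta+2-\frac\Delta2\Big)\le Q_n(\Delta+2).
\]
Let $e<\Delta/2$. If $G\le\Delta-e$, then \eqref{first} gives $W\le e(\Delta-e)+e$. If $G>\Delta-e$, then $b>\Delta-e>\Delta/2$ and $d-1-G<e$, so \eqref{second} gives the same inequality. In both cases $W\le e(\Delta+2-e)\le Q_n(\Delta+2)$. This proves the proposition for $d<2n^2$.

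\subsubsection*{Step 2: the bound $W\le e(d-e+1)$ for $d\ge2n^2$}
Suppose that $W>e(d-e+1)$. Since $e(e-2)\le(d-1)/2$, we have
\begin{equation}\label{big}
W>e(d-1)-e(e-2)\ge(e-\tfrac12)(d-1).
\end{equation}
Every gap is at most $d-1$, so $q=e$ or $q=n$.

\subsubsection*{Case 1: $q=e$}
By \eqref{big} and the bound on the gaps,
\begin{equation}\label{om}
\omega_j>(j-\tfrac12)(d-1)\quad\text{for } j=1,\dots,e.
\end{equation}
Let $\gamma_+$ be the part of $\gamma$ with positive exponents, and put $v_+:=\exp\gamma_+-1$. From $\exp\gamma_+=u\exp(\gamma_+-\gamma)$ we get $\ord v_+\le d-1$. The coefficients of $v_+$ lie in the nonunital subalgebra $\mathfrak n\subset\mathfrak m$ generated by $U_0$. As $\gamma_+=\log(1+v_+)$, inequality \eqref{om} yields
\[
c_{\omega_j}\in\mathfrak n^j\quad\text{for } j=1,\dots,e.
\]
Hence $\mathfrak n=\R t+\mathfrak n^2$, where $t:=c_{\omega_1}$. Since $\mathfrak n$ is nilpotent, the nonzero powers $t,t^2,\dots,t^r$ form a basis of $\mathfrak n$.

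Write $v_+=\sum_jv_j(s)t^j$ and $\gamma_+=\sum_j\zeta_j(s)t^j$. Then $v_1=\zeta_1$, and this sum has order $\omega_1$ because $U_1\subset\mathfrak n^2$. For $j\ge2$, inequality \eqref{om} gives $\ord v_j\le d-1<j\omega_1$. Expanding the logarithm, we find that
\[
\zeta_j=\frac{(-1)^{j-1}}jv_1^j+\text{terms of order less than } j\omega_1\qquad(j=1,\dots,r).
\]
Thus $\ord\zeta_j=j\omega_1$, and the pivots are exactly $\omega_1,2\omega_1,\dots,r\omega_1$. Therefore $r=e$ and every gap equals $\omega_1$. Since $c_W\in\mathfrak m^e$, Lemma~\ref{ends}(i) gives $\omega_1\le d-e+1$. So $W=e\omega_1\le e(d-e+1)$, a contradiction.

\subsubsection*{Case 2: $q=n$}
Here $\nu=n$. We use a Wronskian, in the spirit of Roth's lemma \cite{Roth}. Work in the basis $c_{\omega_1},\dots,c_{\omega_n}$, so that the last coordinate of $\gamma$ satisfies $\ord\dot\gamma_n=W$. The polynomials $\partial_1f,\dots,\partial_nf$ are linearly independent because $L(f)=\{0\}$. By Lemma~\ref{wr}, there is a nonzero polynomial $H:=\det(\partial^{\alpha_i}\partial_jf)$ with
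\[
\sigma:=\sum_i|\alpha_i|\le\frac{n(n-1)}2\qquad\text{and}\qquad\deg H\le n(d-1)-\sigma.
\]

Evaluate the matrix at $\gamma(s)+z/s$. The entries of row $i$ then have order at most $|\alpha_i|+1$. Replace the last column by the combination of all columns with coefficients $\dot\gamma_1,\dots,\dot\gamma_n$. This multiplies the determinant by $\dot\gamma_n$. The new entry in row $i$ is $(\partial^{\alpha_i}\dot vf)(z/s)$, which has order at most $|\alpha_i|$ by \eqref{ordv}. Hence
\[
W+\delta(H)\le\sigma+n-1.
\]
Together with Lemma~\ref{mult}, this gives
\[
W\le\frac n{n+2}\big(n(d-1)-\sigma\big)+\sigma+n-1\le\frac{n^2(d-1)+n(n-1)}{n+2}+n-1.
\]
Subtracting the right side from $e(d-e+1)=(n-1)(d-n+2)$ leaves
\[
\frac{n-2}{n+2}\Big(d-1-(n-1)(n+2)-\frac{n(n-1)}{n-2}\Big)\ge\frac{n-2}{n+2}\big(d-1-(n+1)^2\big).
\]
This is positive for $n\ge3$ and $d\ge2n^2$, which is again a contradiction. \qed

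\section{Mordukhovich's criterion at infinity under growth conditions}\label{S4}

We first restate Proposition~\ref{curve} geometrically: far from the lineality space, a sublevel set of $\|f\|$ contains only small balls.

\begin{theorem}[balls in sublevel sets]\label{ball}
Let $f\colon\R^n\to\R^m$ be a polynomial mapping of degree at most $d$, where $n\ge3$ and $d\ge2$, and let $M>0$. There is a constant $C=C(f,M)$ such that
\[
\dist(x,L(f))\le Cs^{E(n,d)}
\]
whenever $s\ge1$ and $\|f\|\le M$ on $\B_{1/s}(x)$.
\end{theorem}

\begin{proof}
It suffices to bound the norms of the points of
\[
S_s:=\{x\in L(f)^\perp\mid\|f\|\le M\text{ on }\B_{1/s}(x)\}.
\]
These sets are closed, increase with $s$, and form a semi-algebraic family. For $x\in S_s$, the polynomial mapping $z\mapsto f(x+z/s)$ is bounded by $M$ on the unit ball. So its coefficients are bounded independently of $x$ and $s$.

Let $\pi_i$ be the orthogonal projection onto $L(f_i)^\perp$. For fixed $s$, the translates $f_i(x+\cdot)$ with $x\in S_s$ have bounded coefficients. If $f_i$ is nonconstant, this means that $\exp(\pi_ix)$ is bounded in the apolar algebra of the restriction of $f_i$ to $L(f_i)^\perp$. Then so is its logarithm $\pi_ix$. Since $\bigcap_i\ker\pi_i=L(f)$, the set $S_s$ is compact.

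We may assume that $\bigcup_sS_s$ is unbounded. By Lemma~\ref{sa}, for large $s$ we can choose a point $x(s)$ of largest norm in $S_s$ so that $x(s)$ is a convergent Puiseux series. Its leading term is $s^W\xi$, with $W>0$ and $\xi\in L(f)^\perp\setminus\{0\}$. Deleting the terms with exponents at most $-1$ leaves a finite sum $\widetilde x(s)=x(s)+O(1/s)$. The coefficients of $z\mapsto f(\widetilde x(s)+z/s)$ are still bounded as $s\to\infty$.

Choose $i$ with $\pi_i\xi\ne0$. The restriction of $f_i$ to $L(f_i)^\perp$ and the curve $\gamma:=\pi_i\widetilde x$ satisfy the assumptions of Proposition~\ref{curve}, with $\ord\gamma=W$. Hence $W\le E(n,d)$. This proves the estimate for large $s$. The remaining values of $s$ are covered because the compact sets $S_s$ increase.
\end{proof}

\begin{theorem}[lower bound for coderivatives]\label{main}
Let $F$ be given by \eqref{F}, with $f$ of degree at most $d$, where $n\ge3$ and $d\ge2$. Let $\overline y\in J(F)$. If $D^*F(\infty,\overline y)(0)\ne\{0\}$, then for every neighborhood $V$ of $\overline y$,
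\[
\limsup_{x\to\infty,\ y\in F(x)\cap V}\frac{\|D^*F(x,y)\|}{\|x\|^{1/E(n,d)}}>0.
\]
Consequently, for $0\le\theta<1/E(n,d)$, condition \eqref{M} holds if and only if $F$ has growth at most $\theta$ at $(\infty,\overline y)$.
\end{theorem}

\begin{proof}
Write $E:=E(n,d)$ and assume that \eqref{M} fails.

\subsubsection*{Step 1: choice of a sequence}
By Lemma~\ref{cod}, after passing to subsequences we obtain a sequence $x_k$, an index $i_0$, and a set $I\subset\{1,\dots,m\}$ containing $i_0$ and all $i>p$, such that
\begin{equation}\label{seq}
\|\nabla f_{i_0}(x_k)\|\to\infty,\qquad f_i(x_k)\to\overline y_i\ \ (i\in I),\qquad f_j(x_k)<\overline y_j\ \ (j\notin I).
\end{equation}
Among all such data, choose one with $I$ maximal. Put $f_I:=(f_i)_{i\in I}$, and let $x_k'$ be the orthogonal projection of $x_k$ onto $L(f_I)^\perp$. Both $f_I$ and $\nabla f_{i_0}$ are constant on the segment from $x_k$ to $x_k'$.

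Suppose that, for infinitely many $k$, some $f_j$ with $j\notin I$ reaches the value $\overline y_j$ on this segment. Take the first point of the segment where this happens. A subsequence of these points satisfies \eqref{seq} with a strictly larger index set, contrary to maximality. So for large $k$ we may replace $x_k$ by $x_k'$. Thus we may assume $x_k\in L(f_I)^\perp$. The first condition in \eqref{seq} forces $x_k\to\infty$.

\subsubsection*{Step 2: balls on which $f_I$ is bounded}
Choose $\epsilon>0$ with $\overline y+[-\epsilon,\epsilon]^m\subset V$, and define
\[
\rho(x):=\max\Big(\{|f_i(x)-\overline y_i|\mid i\in I\}\cup\{f_j(x)-\overline y_j\mid j\notin I\}\Big)\ge0.
\]
Then $\rho(x_k)\to0$. Suppose that the upper limit in the theorem is zero, and let $\eta>0$. There is $R>0$ such that $\|D^*F(x,y)\|\le\eta\|x\|^{1/E}$ for $\|x\|\ge R$ and $y\in F(x)\cap V$.

Let $\|x\|\ge R$ and $\rho(x)\le\epsilon$. Define $y_i:=f_i(x)$ for $i\in I$ and $y_j:=\max\{f_j(x),\overline y_j\}$ for $j\notin I$. Then $y\in F(x)\cap V$, and $f_i(x)=y_i$ for every index $i$ at which the maximum defining $\rho(x)$ is attained. By Lemma~\ref{cod}(i), the directional derivatives of $\rho$ at $x$ in unit directions are at most $\eta\|x\|^{1/E}$.

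Put $s_k:=(2\eta/\epsilon)(2\|x_k\|)^{1/E}$. For large $k$ we have $s_k\ge1$ and $\rho(x_k)<\epsilon/2$, and $R\le\|x\|\le2\|x_k\|$ on $\B_{1/s_k}(x_k)$. Along any radius of this ball, $\rho$ increases at rate at most $\epsilon s_k/2$ as long as $\rho\le\epsilon$. Hence $\rho<\epsilon$ on the whole ball.

Now apply Theorem~\ref{ball} to $f_I$ with $M:=\|\overline y\|+\sqrt m\,\epsilon$. We obtain
\[
\|x_k\|\le Cs_k^E=2C(2\eta/\epsilon)^E\|x_k\|
\]
for large $k$, where $C$ does not depend on $\eta$. This is impossible for small $\eta$.

The last assertion follows from the first and Lemma~\ref{cod}(ii).
\end{proof}

For single-valued mappings we get the following quantitative form of the rigidity found in \cite{CGM}.

\begin{corollary}\label{cyl}
Let $f\colon\R^n\to\R^m$ be a polynomial mapping of degree at most $d$, where $n\ge3$ and $d\ge2$. Let $\overline y\in J(f)$ and $0\le\theta<1/E(n,d)$. Then each of the following conditions implies the others:
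\begin{enumerate}[{\rm (i)}]
\item $D^*f(\infty,\overline y)(0)=\{0\}$.
\item $f$ has growth at most $\theta$ at $(\infty,\overline y)$.
\item For some neighborhood $V$ of $\overline y$, the set $f^{-1}(V)$ is the sum of $L(f)$ and a bounded set.
\end{enumerate}
\end{corollary}

\begin{proof}
Conditions (i) and (ii) are equivalent by Theorem~\ref{main}. Under (iii), $\nabla f$ is bounded on $f^{-1}(V)$, which gives (i). Under (i), $\nabla f$ is bounded on $f^{-1}(\B_{2\epsilon}(\overline y))$ for some $\epsilon>0$. Then $f$ is uniformly bounded on the balls of some fixed radius centered at points of $f^{-1}(\B_\epsilon(\overline y))$. Theorem~\ref{ball} yields (iii).
\end{proof}

\section{Sharpness of the exponent}\label{S5}

\begin{proposition}\label{ex}
Let $e$ be an integer with $2\le e\le\min\{n-1,d\}$. There are a polynomial mapping $f\colon\R^n\to\R^n$ of degree $d$ and a point $\overline y\in J(f)$ such that
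\[
\|\nabla f(x)\|\asymp\|x\|^{\frac1{e(d-e+1)}}\quad\text{as } x\to\infty\text{ in } f^{-1}\big(\B_{1/2}(\overline y)\big).
\]
In particular, $f$ violates \eqref{M}.
\end{proposition}

\begin{proof}
Denote the coordinates by $x_0,\dots,x_{n-1}$. The elementary Schur polynomials $h_j$ are defined by
\[
\exp\Big(\sum_{i=1}^ex_i\tau^i\Big)=\sum_{j\ge0}h_j(x)\tau^j,
\]
with $h_j:=0$ for $j<0$. They satisfy $\deg h_j=j$ and $\partial h_j/\partial x_i=h_{j-i}$ for $j\ge0$ and $1\le i\le e$. Taking logarithms shows that $(x_1,\dots,x_e)\mapsto(h_1,\dots,h_e)$ is a bijection of $\R^e$, with
\begin{equation}\label{inv}
x_j=\frac{(-1)^{j-1}}jh_1^j+P_j(h_1,\dots,h_j),\qquad\deg P_j\le j-1.
\end{equation}

Put $\kappa:=d-e+1\ge1$ and $\overline y:=(0,1,0,\dots,0)$, and define $f=(f_0,\dots,f_{n-1})$ by
\[
f:=\big(x_0,\ x_0^\kappa h_1,\ x_0^{\kappa-1}h_2,\ \dots,\ x_0^{\kappa-1}h_e,\ x_{e+1},\ \dots,\ x_{n-1}\big).
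\]
This mapping has degree $d$. Let $x_0\to0$ with $h_1=x_0^{-\kappa}$, with $h_2=\dots=h_e=0$, and with $x_j=0$ for $j>e$. Then $x\to\infty$ and $f(x)\to\overline y$, so $\overline y\in J(f)$.

Now let $\|f(x)-\overline y\|\le1/2$. Then $x_0\neq0$, and $s:=1/|x_0|\ge2$ satisfies
\[
\tfrac12s^\kappa\le|h_1|\le\tfrac32s^\kappa,\qquad|h_j|\le s^{\kappa-1}\quad(2\le j\le e).
\]
The coordinates $x_0$ and $x_j$ with $j>e$ are bounded. By \eqref{inv}, $x\to\infty$ exactly when $s\to\infty$, and then $\|x\|\asymp s^{\kappa e}$.

For $2\le j\le e$ and $1\le i\le e$ we have
\[
\frac{\partial f_j}{\partial x_0}=\frac{(\kappa-1)f_j}{x_0}=O(s),\qquad\frac{\partial f_j}{\partial x_i}=x_0^{\kappa-1}h_{j-i}=O(s).
\]
Also $|\partial f_1/\partial x_0|=\kappa|f_1|s\asymp s$, and all other entries of $\nabla f$ are bounded. Hence $\|\nabla f(x)\|\asymp s\asymp\|x\|^{1/(\kappa e)}$. The last assertion follows from Lemma~\ref{cod}(ii).
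\end{proof}

\begin{theorem}[the critical exponent]\label{sharp}
For all $n\ge3$ and $d\ge2$,
\begin{equation}\label{two}
\frac1{E(n,d)}\le\theta(n,d)\le\frac1{\lfloor Q_n(d+1)\rfloor}.
\end{equation}
Consequently:
\begin{enumerate}[{\rm (i)}]
\item $\theta(n,d)=1/\big((n-1)(d-n+2)\big)$ if $d\ge2n^2$.
\item $\theta(n,d)\,Q_n(d+1)=1+O\big(\sqrt{(\log d)/d}\,\big)$, uniformly in $n\ge3$.
\item $d^2\inf_{n\ge3}\theta(n,d)\to4$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The left inequality in \eqref{two} follows from Theorem~\ref{main}. For the right one, apply Proposition~\ref{ex} with $e:=\min\{n-1,\lceil(d+1)/2\rceil\}$. This integer lies between $2$ and $d$, and $e(d-e+1)=\lfloor Q_n(d+1)\rfloor$.

If $d\ge2n^2$, the two bounds in \eqref{two} coincide, which proves (i). The definition of $Q_n$ as a maximum gives $Q_n(\lambda t)\le\lambda^2Q_n(t)$ for $\lambda\ge1$. Therefore
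\[
E(n,d)\le\Big(1+\frac{3+2\sqrt{d\lceil\log_2d\rceil}}{d+1}\Big)^2Q_n(d+1).
\]
Since $Q_n(d+1)\ge d$, we also have $\lfloor Q_n(d+1)\rfloor\ge(1-1/d)Q_n(d+1)$. These two estimates prove (ii). Finally, (iii) follows from (ii) and $\max_nQ_n(d+1)=(d+1)^2/4$.
\end{proof}

\begin{remark}
The order $d^{-2}$ already occurs for a single polynomial at its infimum. Let $f$ and $\overline y$ be as in the proof of Proposition~\ref{ex}, and put $\varphi:=\|f-\overline y\|^2$. This polynomial has degree $2d$, its infimum $0$ belongs to $J(\varphi)$, and it has growth at most $1/(e(d-e+1))$ at $(\infty,0)$. If $\varphi$ is constant on a line, then $f$ is bounded, hence constant, on that line. As $f$ is injective on $\{x_0\ne0\}$, we get $L(\varphi)=\{0\}$. By Corollary~\ref{cyl}, $\varphi$ violates \eqref{M} at $0$.
\end{remark}

The right inequality in \eqref{two} can be strict when $d<2n^2$.

\begin{example}\label{cubic}
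Denote the coordinates of $\R^8$ by $x_0,x_1,x_2,x_3,x_4,x_7,x_8,x_9$, and let
\[
g:=3x_1(x_4^2-x_8)-6x_2(x_3x_4-x_7)+2(x_3^3-x_9).
\]
Its derivatives $g_i:=\partial g/\partial x_i$ for $i=1,\dots,4$ are
\begin{align*}
g_1&=3(x_4^2-x_8),&g_2&=-6(x_3x_4-x_7),\\
g_3&=6(x_3^2-x_2x_4),&g_4&=6(x_1x_4-x_2x_3).
\end{align*}
Consider the cubic mapping
\[
f:=(x_0,\ x_0x_2,\ x_0^2x_4,\ x_0g_1,\ x_0g_2,\ x_0g_3,\ x_0g_4,\ g)
\]
and the point $\overline y:=(0,1,1,0,0,0,0,0)$. The curve given by $x_0=t^{-2}$ and $x_j=t^j$ for $j\ge1$, with $t\to\infty$, shows that $\overline y\in J(f)$.

On $f^{-1}(\B_{1/2}(\overline y))$ put $s:=1/|x_0|\ge2$. Then $|x_2|\asymp s$, $|x_4|\asymp s^2$, and $g_1,\dots,g_4=O(s)$. The formulas for the $g_i$, together with
\[
g=x_1g_1+x_2g_2+2(x_3^3-x_9),
\]
show that $x$ is bounded when $s$ is bounded. As $s\to\infty$, they give successively
\begin{gather*}
|x_3|\asymp s^{3/2},\qquad x_1=O(s^{1/2}),\qquad x_7=O(s^{7/2}),\qquad x_8=O(s^4),\\
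x_9=x_3^3+O(s^2).
\end{gather*}
Hence $\|x\|\asymp s^{9/2}$.

All first derivatives of $g$ are $O(s)$, and all second derivatives are $O(s^2)$. So every entry of $\nabla f$ is $O(s)$, and one entry equals $x_2$. Thus $\|\nabla f(x)\|\asymp s\asymp\|x\|^{2/9}$, and
\[
\theta(8,3)\le\frac29<\frac14=\frac1{\lfloor Q_8(4)\rfloor}.
\]
\end{example}

\end{document}
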